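# Safe Learning of Multi-Agent Action Models from Unordered Action Batches with Staggered Monitors

Claude

*Autonomous unpublished manuscript*

**Background:** Multi-agent systems are often observed through occasional state snapshots and aggregated action counts, which makes actions appear concurrent. Mordoch et al. (2026) learn safe MA-PDDL action models from such observations, assuming that actions observed together are independent. Even then, they prove a sample complexity lower bound that is exponential in the number of these actions.

**Objectives:** We ask which monitoring schedules permit safe learning when the actions in a batch may enable, disable and overwrite one another in an unrecorded order.

**Methods:** We introduce Lag-SAM, which learns from correlations between action counts and snapshots read at slightly different times. The schedule is random, has a known distribution, and is independent of the agents. Actions relevant to the same fluent occur at different clock ticks, or coincide at a known small rate.

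**Results:** Consider periodic monitors with period at least seven, a horizon at least seven ticks longer than the period, and no such coincidences. Safe learning of arbitrary MA-PDDL models is then possible if and only if, at every phase, each of the lags −1, 0 and +1 between snapshot and count has positive probability. Lag-SAM needs time and samples polynomial in the domain size, the execution length and the inverse of the least of these probabilities. Its output is safe with high probability, and we prove that certainty is impossible. For independent batches, randomizing the phase alone gives certain safety with linear sample complexity.

**Conclusions:** When concurrency is caused by monitoring, staggering the readings removes both the exponential sample complexity and the need for independent actions, without reading more often.

## 1 Introduction

A multi-agent planner needs a description of each agent's preconditions and effects. Safe action model learning obtains one from past executions, in such a way that every plan found with it works in the real domain. When each action is observed together with the states before and after it, the SAM algorithm does this efficiently (Stern and Juba 2017; Juba, Le, and Stern 2021).

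Mordoch et al. (2026) studied observations in which several actions separate two states. Their motivating example is an e-commerce platform. Customers rarely act at the same instant, but reading the database is expensive, so a monitor reads it periodically and aggregates the calls in between. Their MA-SAM algorithm treats each batch as a joint action.

Two obstacles remain in that scenario. The first is their lower bound. With $k$ agents, $N_A$ actions per agent, $N_F\ge 2kN_A$ fluents and $\kappa$ actions per batch, safe learning can require $\Omega\big(N_FN_A^\kappa\binom{k}{\kappa}/\epsilon\big)$ trajectories. The second is that the actions in a batch need not be independent. If a customer fills a cart and checks out between two snapshots, MA-SAM's rules conclude that checking out does not require a filled cart.

**We show that both obstacles depend on when the monitor takes its readings, and we characterize the periodic monitors that overcome them.**

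The usual monitor is *aligned*: it closes a batch exactly when it takes a snapshot. We prove that such a monitor can make dependent actions unlearnable, even with unlimited data and a random starting phase. Now let the monitor choose at random whether to close its batches one tick before its snapshots, at the same tick, or one tick after them. Its batches are as large and as unordered as before. Yet every MA-PDDL model becomes safely learnable in polynomial time, with high probability, and none of the three lags can be omitted.

The table summarizes the results for period $w$. It assumes that no two actions relevant to the same fluent share a tick. The parameter $P$ counts the pairs of an action and a candidate literal, and equals $2kN_AN_F$ in a propositional domain.

| Actions in a batch | Monitor | Executions needed |
|---|---|---|
| Independent | Aligned, fixed phase | Exponential in batch size (Mordoch et al. 2026) |
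| Independent | Aligned, uniform phase | $O(w(P+\log\frac1\delta)/\epsilon)$, always safe (Theorem 4.1) |
| Arbitrary | Aligned, $w\ge4$ | No number suffices (Corollary 6.3) |
| Arbitrary | Uniform phase and lag in $\{-1,0,1\}$ | Polynomial, safe with probability $1-\delta$ (Theorems 5.3 and 5.5) |
| Arbitrary | One of these lags missing at some phase, $w\ge7$ | No number suffices (Theorem 6.4) |

The positive result also applies to agents that are instructed to act simultaneously, provided that their actions suffer independent random delays and the monitor has a fine enough clock (Corollary 7.1).

## 2 Background and Related Work

We use the fragment of MA-PDDL (Kovacs 2012) considered by Mordoch et al. (2026). A domain has lifted fluents and, for each of $k$ agents, a set of lifted actions. A *parameter-bound literal* (pb-literal) of a lifted action $\alpha$ is a literal whose arguments are parameters of $\alpha$. An action model gives $\alpha$ two sets of pb-literals: its preconditions $pre(\alpha)$ and its mutually consistent effects $\mathit{eff}(\alpha)$. A state contains one literal of each grounded fluent. A problem consists of objects, an initial state and a conjunctive goal.

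As in that work, actions bind their parameters to distinct objects. If $a$ is a grounding of $\alpha$, we write $\ell[a]$ for the corresponding grounding of a pb-literal $\ell$. The action $a$ is *relevant* to these literals and their fluents. A literal to which $a$ is relevant equals $\ell[a]$ for exactly one $\ell$.

A *pair* $(\alpha,\ell)$ consists of a lifted action and one of its pb-literals. There are $P$ pairs in all, and at most $L$ for one lifted action. The real, unknown action model is $M^*$.

**Definition 2.1 (Safe action model; Juba, Le, and Stern 2021).** A model $M$ is *safe* if, whenever $M$ allows an action in a state, $M^*$ allows it too and produces the same successor state.

### 2.1 Action Model Learning

SAM has been extended to stochastic effects, with guarantees that hold with high probability (Juba and Stern 2022), and to partially observed states with known action order (Le, Juba, and Stern 2024). Aineto and Scala (2024) derive sound models from version spaces under full observability. Gösgens, Jansen, and Geffner (2024, 2026) learn from ordered traces with little or no state information.

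FAMA tolerates missing actions and states (Aineto, Jiménez Celorrio, and Onaindia 2019). Zhuo, Peng, and Kambhampati (2019) use MAX-SAT to learn from disordered and noisy traces. Neither guarantees safety.

The closest work is that of Mordoch et al. (2026), and Section 4 uses their inference rules. We know of no earlier safety and sample complexity guarantee for unordered batches of dependent actions.

### 2.2 Sampling Schedules

Randomizing a sampling clock to avoid aliasing is an old idea (Shapiro and Silverman 1960; McCanne and Torek 1993). Recovering finely resolved correlations from two slow samplers is the principle of co-prime sampling (Vaidyanathan and Pal 2011). Gong et al. (2017) study causal identification of linear models from temporally aggregated data.

We borrow the correlation principle, inverse probability weighting (Horvitz and Thompson 1952), and the idea of retraining on filtered examples (Schapire 1990). Our contribution is to show that three correlations per pair determine a safe action model, and that a slow periodic monitor missing any of the three lags cannot support safe learning by any method.

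## 3 Problem Definition

Time is divided into ticks. An *execution* is a plan $a_1,a_2,\dots$ that solves a problem under $M^*$, together with ticks $1\le t_1\le t_2\le\dots\le H$. It contains at most $n$ actions.

For an integer $t$, let $s_t$ be the state after all actions with tick at most $t$. Let $c_t(a)$ count the occurrences of the grounded action $a$ among them. Both are constant for $t\le0$ and for $t\ge H$.

An action occurrence is *tied* if another occurrence has the same tick and the two are relevant to a common fluent. An execution with no tied occurrence is *tie-free*.

**Definition 3.1 (Monitor).** A *monitor* is a distribution over schedules $(S,C)$, where $S$ and $C$ are finite sets of integers. The *log* of an execution contains the schedule, the states $s_0$ and $s_H$, the snapshots $(s_t)_{t\in S}$ and the counts $(c_t)_{t\in C}$. The monitor has *spacing* $w$ if distinct elements of $S$ always differ by at least $w$, and likewise for $C$.

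The difference of two consecutive counts is a *batch*, an unordered multiset of actions. The quantities that govern learning are

$$\rho_{t,\lambda}=\Pr[t\in S\text{ and }t+\lambda\in C],\qquad \rho=\min_{0\le t\le H,\ \lambda\in\{-1,0,1\}}\rho_{t,\lambda}.$$

We call $\lambda$ the *lag*. We write $K$ for the largest possible number of snapshots in $\{0,\dots,H\}$.

A monitor is *aligned* if $S=C$. It is *periodic* with period $w$ if $S$ and $C$ consist of the integers in $[-w,H+w]$ congruent to $\phi$ and $\psi$ modulo $w$, respectively. The phases $(\phi,\psi)$ may have any joint distribution.

The *staggered monitor* chooses $\phi$ uniformly and sets $\psi=\phi+\lambda$, with $\lambda$ independent and uniform in $\{-1,0,1\}$. For $w\ge3$ it has $\rho=1/(3w)$ and $K/\rho\le3(H+w)$.

**Assumptions.** Problems and their executions are drawn independently from an unknown distribution. Each execution receives a fresh schedule, independent of it. The learner knows the names and parameters of the actions and fluents, the bounds $n$ and $H$, and the monitor. Executions are tie-free unless stated otherwise.

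**Definition 3.2.** A learner *$(\epsilon,\delta)$-succeeds* with $m$ logs if the following holds for every real model and distribution under consideration. With probability at least $1-\delta$, its output is safe and admits a plan for a fresh problem with probability at least $1-\epsilon$. A learner is *always safe* if its output is safe with probability one.

Let $err(M)$ be the probability that the action sequence of a fresh execution is not applicable under $M$. If $M$ is safe, it admits a plan with probability at least $1-err(M)$.

Both of our algorithms build their output in the same way. They *release* some pairs and label each released pair as an effect or a non-effect. The preconditions of $\alpha$ are its unreleased pb-literals. Its effects are the released pb-literals labeled as effects.

**Lemma 3.3.** *If no released pair is a real precondition and all labels are correct, the resulting model $M$ is safe. Releasing more pairs under the same conditions preserves every plan of $M$.*

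*Proof.* Let $M$ allow $a$ in $s$. All real preconditions are unreleased, so they hold in $s$. Take a fluent to which $a$ is relevant, and let $\ell[a]$ be its literal that is false in $s$. Then $\ell$ is released, so it is an effect in $M$ exactly when it is one in $M^*$. Hence the fluent changes in both models or in neither. Further releases weaken the preconditions, and by safety they preserve the successors. □

## 4 Random-Phase SAM (RP-SAM)

We first retain the independence assumption of Mordoch et al. An execution is *$w$-independent* if the actions in any $w$ consecutive ticks satisfy two conditions. All of them are applicable in the state preceding those ticks, and no effect of one contradicts a precondition or effect of another.

RP-SAM uses the aligned monitor of period $w$ with a uniform phase. Let $A$ be a batch between consecutive snapshots $s$ and $s'$. For every occurrence $a\in A$ of a lifted action $\alpha$, and every pair $(\alpha,\ell)$, it applies MA-SAM's rules:

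1. If $\ell[a]\notin s$, mark the pair as a non-precondition.
2. If $\ell[a]\notin s'$, label the pair as a non-effect.
3. If $\ell[a]\in s'\setminus s$, and every other occurrence in $A$ relevant to this literal has its corresponding pair labeled as a non-effect, label $(\alpha,\ell)$ as an effect.

A pair is released once it is both marked and labeled. MA-SAM discards an action that has an unresolved effect. RP-SAM instead keeps the unresolved literal as a precondition, so more data never removes a plan.

### 4.1 Theoretical Analysis

**Theorem 4.1.** *On tie-free, $w$-independent executions, RP-SAM is always safe and runs in polynomial time. It $(\epsilon,\delta)$-succeeds whenever*

$$m\ge\frac w\epsilon\Big(4P+8\ln\frac1\delta\Big).$$

*Proof.* By independence, every precondition of an action in a batch holds in $s$, and every effect holds in $s'$. A literal that becomes true is an effect of some relevant action. The rules are therefore correct, and Lemma 3.3 gives safety. The rules are applied in one polynomial-time pass over the logs.

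Let $M$ be the current model, and suppose the next execution is not applicable under $M$. We claim that its log produces a new mark or label with probability at least $1/w$.

Let $a_i$ be the first action that $M$ does not allow, and put $t=t_i$. For some unreleased pair $(\alpha,\ell)$, the literal $l=\ell[a_i]$ is false just before $a_i$. There are no ties, so $l\notin s_{t-1}$.

If the pair is unmarked, the phase $\phi\equiv t-1$ marks it by Rule 1. Otherwise it is unlabeled, and we consider the phase $\phi\equiv t$ and the batch ending at $t$. If $l\notin s_t$, Rule 2 labels the pair.

If $l\in s_t$, then $a_i$ has the effect $l$. By independence, no action in the batch has the opposite effect. So $l$ is false from the start of the batch until $a_i$. Every other occurrence in the batch that is relevant to $l$ precedes $a_i$, and $M$ allowed it while $l$ was false. Its pair is therefore already released. The label is non-effect, because $l$ remained false. Rule 3 now labels $(\alpha,\ell)$, which proves the claim.

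Let $I_j$ indicate that log $j$ produces a new mark or label, or that the model preceding it already has error at most $\epsilon$. Given the past, $I_j=1$ with probability at least $\epsilon/w$. Thus $\sum_jI_j$ stochastically dominates a binomial variable with mean $\mu=m\epsilon/w$.

The error never increases, and there are at most $2P$ marks and labels. A final error above $\epsilon$ therefore implies $\sum_jI_j\le2P\le\mu/2$. By the Chernoff bound, this has probability at most $e^{-\mu/8}\le\delta$. □

The hard trajectories of Mordoch et al. (2026, Theorem 4.8) consist of one joint action of $\kappa$ agents. Spread its actions over distinct ticks of one period, with $w\ge\kappa$. The execution is tie-free and $w$-independent, and a fixed phase reveals exactly the original triplet. On these same executions, a uniform phase reduces the exponential requirement to $O(w(kN_AN_F+\log\frac1\delta)/\epsilon)$.

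## 5 Learning from Dependent Actions (Lag-SAM)

We now drop independence. We also allow ties: the learner is given a bound $\beta$ on the expected number of tied occurrences in an execution. The tie-free case is $\beta=0$.

The rules of Section 4 are no longer correct, and we replace them with statistics. For a pair $(\alpha,\ell)$ and a lag $\lambda\in\{-1,0,1\}$, define

$$q_{t,\lambda}=\sum_{a\text{ grounding }\alpha}c_{t+\lambda}(a)\,\mathbf 1\big[\ell[a]\notin s_t\big],\qquad \mu_\lambda=\mathbb E\sum_{t=0}^Hq_{t,\lambda}.$$

Computing $q_{t,\lambda}$ takes only one snapshot and one count. Since counts never decrease, $0\le\mu_{-1}\le\mu_0\le\mu_1$. Put

$$\mathit{bef}=\mu_1-\mu_0,\qquad \mathit{aft}=\mu_0-\mu_{-1}.$$

These differences measure how often $\ell$ is false immediately before and immediately after $\alpha$.

**Lemma 5.1 (Lag-SAM rules).** *For every pair $(\alpha,\ell)$:*

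1. *If $\ell$ is a real precondition of $\alpha$, then $\mathit{bef}\le\beta$.*
2. *If $\ell$ is a real effect of $\alpha$, then $\mathit{aft}\le\beta$.*
3. *If $\ell$ is not a real effect of $\alpha$, then $\mathit{aft}\ge \mathit{bef}-\beta$.*
4. *The probability that an execution applies a grounding $a$ of $\alpha$ while $\ell[a]$ is false is at most $\mathit{bef}+\beta$.*

*Proof.* The difference $c_t(a)-c_{t-1}(a)$ counts the occurrences of $a$ at tick $t$. Hence, with $i$ ranging over the occurrences of $\alpha$,

$$\mathit{bef}=\mathbb E\sum_i\mathbf 1\big[\ell[a_i]\notin s_{t_i-1}\big],\qquad \mathit{aft}=\mathbb E\sum_i\mathbf 1\big[\ell[a_i]\notin s_{t_i}\big].$$

If $a_i$ is untied, its two indicators describe the states immediately before and after it. The first is zero if $\ell$ is a precondition. The second is zero if $\ell$ is an effect, and otherwise it is at least the first. Each tied occurrence violates these relations by at most one, which gives (1)–(3).

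For (4), an occurrence applied while $\ell[a_i]$ is false is either tied or counted in the first sum. Apply Markov's inequality. □

**Example 5.2.** Let $H=3$. A fluent $f$ is initially false, an action $u$ occurs at tick 2, and an action $v$ occurs at tick 3. Consider the pair $(u,f)$. If $u$ adds $f$, then $(\mu_{-1},\mu_0,\mu_1)=(0,0,1)$. If only $v$ adds $f$, the values are $(0,1,2)$. In both cases $\mathit{bef}=1$, so $f$ is not a precondition of $u$. The value of $\mathit{aft}$ decides whether it is an effect. The three values of $\mu_\lambda$ can be estimated from different executions.

### 5.1 The Lag-SAM Algorithm

Assume $\rho>0$. For each pair and lag, a log determines

$$X_\lambda=\sum_{t=0}^H\frac{\mathbf 1[t\in S,\ t+\lambda\in C]}{\rho_{t,\lambda}}\;q_{t,\lambda}.$$

The schedule is independent of the execution, and $0\le q_{t,\lambda}\le n$. Therefore

$$\mathbb EX_\lambda=\mu_\lambda,\qquad 0\le X_\lambda\le nK/\rho. \tag{1}$$

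**Algorithm 1: Lag-SAM**

*Input:* $m\ge1$ logs, a confidence parameter $\delta$ and a tie bound $\beta$.

1. Set $\Lambda=\ln(6P/\delta)$ and $\gamma=nK\Lambda/(\rho m)$.
2. For every pair $(\alpha,\ell)$:
   - Compute the averages $\bar X_{-1},\bar X_0,\bar X_1$ over the logs.
   - Set $U=2\bar X_1+4\gamma$ and $r=2(\sqrt{2\gamma U}+\gamma)$.
   - Release the pair if $\bar X_1-\bar X_0>3r+2\beta$.
   - Label a released pair as an effect if $\bar X_0-\bar X_{-1}\le r+\beta$, and as a non-effect otherwise.
3. Return the resulting model.

The output is an ordinary lifted action model for each agent. It needs no macro-actions or additional fluents.

### 5.2 Theoretical Analysis

We use Bernstein's inequality in the following form. If $m$ independent, identically distributed variables lie in $[0,R]$ and have mean $\mu$, their average is within $\sqrt{2R\mu\Lambda/m}+R\Lambda/m$ of $\mu$, except with probability $2e^{-\Lambda}$.

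By (1) and a union bound, the following event $\mathcal E$ has probability at least $1-\delta$: for all $P$ pairs and all three lags,

$$|\bar X_\lambda-\mu_\lambda|\le\sqrt{2\gamma\mu_\lambda}+\gamma.$$

The right side is at most $\mu_\lambda/2+2\gamma$. On $\mathcal E$, we therefore have $\mu_1\le U\le3\mu_1+8\gamma$. Since $\mu_\lambda\le\mu_1$, it follows that

$$|\bar X_1-\bar X_0-\mathit{bef}|\le r,\qquad |\bar X_0-\bar X_{-1}-\mathit{aft}|\le r,\qquad r\le5\sqrt{\gamma\mu_1}+10\gamma. \tag{2}$$

#### 5.2.1 Safety

**Theorem 5.3.** *If $\rho>0$ and $\beta$ is a valid tie bound, then for every $m\ge1$ the output of Lag-SAM is safe with probability at least $1-\delta$.*

*Proof.* Assume $\mathcal E$, and consider a released pair. By (2), $\mathit{bef}>2r+2\beta$, so Lemma 5.1(1) shows that it is not a real precondition.

If it is a real effect, then $\mathit{aft}\le\beta$. Hence $\bar X_0-\bar X_{-1}\le r+\beta$, and the label is correct. If it is not, then $\mathit{aft}\ge\mathit{bef}-\beta>2r+\beta$. Hence $\bar X_0-\bar X_{-1}>r+\beta$, and the label is again correct. Apply Lemma 3.3. □

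The probability $\delta$ is incurred once, during training. On $\mathcal E$, every plan of the learned model is valid, including plans for problems outside the training distribution.

#### 5.2.2 Runtime

**Theorem 5.4.** *After reading its input, Lag-SAM uses $O(P+mKnL)$ arithmetic operations and look-ups.*

*Proof.* Each log has at most $3K$ contributing combinations of a snapshot and a lag. Each count has at most $n$ nonzero entries, and each entry contributes to at most $L$ pairs. The final tests take a constant number of operations per pair. □

#### 5.2.3 Sample Complexity

**Theorem 5.5.** *Let $\rho>0$, let $\beta$ be a valid tie bound, and let $\epsilon,\delta\in(0,1)$. If*

$$m\ge\frac{1600\,PL\,n^2(H+1)K}{\rho\,\epsilon^2}\ln\frac{6P}\delta,$$

*then with probability at least $1-\delta$, Lag-SAM returns a safe model $M$ with $err(M)\le\epsilon+3P\beta$. In particular, for tie-free executions and the staggered monitor of any period $3\le w\le H$, it $(\epsilon,\delta)$-succeeds with*

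$$O\Big(\frac{PL\,n^2H^2}{\epsilon^2}\log\frac P\delta\Big)$$

*logs.*

*Proof.* Assume $\mathcal E$, so that $M$ is safe. If an execution is not applicable under $M$, its first disallowed action is applied while an unreleased literal is false. By (2), an unreleased pair has $\mathit{bef}\le4r+2\beta$. Lemma 5.1(4) and a union bound give

$$err(M)\le\sum_{(\alpha,\ell)}(4r+3\beta).$$

For each $t$, the sum of $q_{t,1}$ over all pairs is at most $Ln$. Thus $\sum_{(\alpha,\ell)}\mu_1\le Ln(H+1)$. By (2) and the Cauchy–Schwarz inequality,

$$\sum_{(\alpha,\ell)}4r\le20\sqrt{\gamma PLn(H+1)}+40P\gamma.$$

The bound on $m$ gives $\gamma\le\epsilon^2/(1600PLn(H+1))$. The right side is then at most $\epsilon/2+\epsilon/40<\epsilon$. □

The dependence on $\epsilon$ improves if the learner may call a complete planner during training. This variant is not claimed to run in polynomial time.

**Theorem 5.6.** *For tie-free executions and $\rho>0$, there is a learner that $(\epsilon,\delta)$-succeeds with*

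$$O\Big(\frac{PL\,n^2HK}{\rho\,\epsilon}\log\frac P\delta\Big)$$

*logs and one planner call per log.*

*Proof.* Let $F(M)$ be the probability, over a fresh execution, that $M$ has no plan from $s_0$ to $s_H$. As $s_H$ satisfies the goal, it suffices to find a safe $M$ with $F(M)\le\epsilon$.

Set $J=\lceil\log_2(1/\epsilon)\rceil$ and $\delta_i=2^{i-J-2}\delta$. Let $m_i$ be the bound of Theorem 5.5 for error $1/2$ and confidence parameter $\delta_i$, rounded up. Start from the model $M_0$ that releases nothing.

In round $i=1,\dots,J$, draw $2^{i+3}m_i$ new logs. Keep those for which $M_{i-1}$ has no plan from $s_0$ to $s_H$. If any are kept, run Lag-SAM on them with parameter $\delta_i$. Obtain $M_i$ by adding its releases and labels to those of $M_{i-1}$.

The filter depends only on the execution. Given their number, the kept logs are therefore independent logs from a conditional distribution over tie-free executions, under the same monitor. The proof of Theorem 5.3 shows that the new releases and labels are correct on that run's event $\mathcal E$.

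Assume inductively that $F(M_{i-1})\le2^{1-i}$. If $F(M_{i-1})\le2^{-i}$, then $F(M_i)\le2^{-i}$ by Lemma 3.3. Otherwise the expected number of kept logs is at least $8m_i$. At least $m_i$ are then kept, except with probability $e^{-m_i}\le\delta_i$. On $\mathcal E$, the new model has error at most $1/2$ under the conditional distribution. So $F(M_i)\le F(M_{i-1})/2\le2^{-i}$.

The total failure probability is at most $\sum_i2\delta_i\le\delta$. The number of logs is as stated, because $\sum_i2^i\ln(6P/\delta_i)=O(2^J\ln(6P/\delta))$. □

## 6 Which Monitors Permit Safe Learning

### 6.1 Each Lag Is Necessary

A *world* is a real model together with a distribution over executions. For each lag, we build two worlds that a single snapshot and a single count can distinguish only at that lag.

**Lemma 6.1.** *For each $\lambda\in\{-1,0,1\}$ there are a propositional problem $\Pi$, two models $M^1,M^2$, and a distribution over executions solving $\Pi$ in each model, with the following properties.*

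1. *There are at most seven actions and five fluents. Every execution performs one action at each of the ticks $1,\dots,h$, where $h\le8$.*
2. *The final state and final count are deterministic and equal in the two worlds.*
3. *There is a tick $t^*$, with $t^*\le4$ and $h-t^*\le4$, such that $(s_t,c_{t'})$ has the same distribution in both worlds whenever $(t,t')\ne(t^*,t^*+\lambda)$.*
4. *No model that is safe with respect to both $M^1$ and $M^2$ admits a plan for $\Pi$.*

*Proof.* We list states by their true fluents. The actions may be assigned to agents in any way.

**Lag 0.** The initial state is empty, and the goal is $f\wedge g$. The actions $u,v$ have no preconditions. In $M^1$, $u$ adds $f$ and $v$ adds $g$. In $M^2$, these effects are exchanged. In both worlds, the execution is $uv$ or $vu$ with equal probability.

Only $s_1$ and $c_1$ are random, and each has the same marginal distribution in both worlds. This gives (1)–(3), with $h=2$ and $t^*=1$. The models disagree about the result of the first action of every plan, which gives (4).

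**Lag +1.** The initial state is $\{f,g,o\}$, and the goal is $e$. The model $M^1$ is:

| Action | Preconditions | Effects |
|---|---|---|
| $u$ | $o$ | $f,\neg o$ |
| $v$ | $o$ | $g,\neg o$ |
| $z$ | none | $\neg f,\neg g,o,d$ |
| $x$ | $d,f$ | $f,g,e$ |
| $y$ | $d,g$ | $f,g,e$ |

In $M^2$, the preconditions of $x$ and $y$ are exchanged. A fair bit $B$ selects the execution:

| | World 1 | World 2 |
|---|---|---|
| $B=0$ | $v\,z\,u\,x\,y$ | $v\,z\,u\,y\,x$ |
| $B=1$ | $u\,z\,v\,y\,x$ | $u\,z\,v\,x\,y$ |

In all four cases, $s_1=\{f,g\}$, $s_2=\{o,d\}$ and $s_4=s_5=\{d,f,g,e\}$. The only random state is $s_3$. In both worlds it is $\{d,f\}$ for $B=0$ and $\{d,g\}$ for $B=1$.

Every count except $c_4$ is the same function of $B$ in both worlds, and $c_5$ is constant. The count $c_4$ has the same marginal distribution in both worlds. So only the distribution of $(s_3,c_4)$ can differ. This gives (1)–(3), with $h=5$ and $t^*=3$.

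Every plan contains $x$ or $y$. The first such action requires $d$, so some $z$ precedes it. After the last preceding $z$, at most one of $u,v$ can occur. Hence $f$ and $g$ are not both true when the first $x$ or $y$ is applied. That action requires $f$ in one model and $g$ in the other, and the models have the same effects. Thus no plan is valid in both models, which implies (4).

**Lag −1.** The initial state is empty, and the goal is $e$. For $j\in\{1,2\}$, the model $M^j$ is:

| Action | Preconditions | Effects |
|---|---|---|
| $x$ | none | $f,\neg d_u,\neg d_v$ |
| $y$ | none | $\neg f,\neg d_u,\neg d_v$ |
| $u_i$, for $i=1,2$ | none | $d_u$, and also $\neg f$ if $i=j$ |
| $v_i$, for $i=1,2$ | none | $d_v$, and also $f$ if $i=j$ |
| $z$ | $d_u,d_v$ | $e,f$ |

Draw $B\in\{0,1\}$ and $I\in\{1,2\}$ independently and uniformly, and put $I'=3-I$. In both worlds the execution is

$$x\;y\;u_I\;v_I\;z\;v_{I'}\;y\;u_{I'}\ \text{ if }B=0,\qquad y\;x\;v_I\;u_I\;z\;v_{I'}\;y\;u_{I'}\ \text{ if }B=1.$$

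After tick 2, the fluent $f$ has value $B$, and the third action leaves it unchanged in both models. Thus $s_1,s_2,s_3$ are functions of $B$ that do not depend on the world. The last four states are constant:

$$s_5=s_6=\{f,d_u,d_v,e\},\qquad s_7=\{e\},\qquad s_8=\{e,d_u\}.$$

In $s_4$, both $d_u$ and $d_v$ hold, $e$ is false, and $f$ has the value $Z=B\oplus\mathbf 1[I=j]$.

The counts do not depend on the world. The count $c_1$ depends only on $B$, the counts $c_4,\dots,c_7$ depend only on $I$, and $c_2$ and $c_8$ are constant. In either world, $Z$ is uniform given $B$ alone and uniform given $I$ alone. So only the distribution of $(s_4,c_3)$ can differ. This gives (1)–(3), with $h=8$ and $t^*=4$.

For (4), suppose the two models agree on every transition of some plan. Consider the actions before its first $z$ and after the last preceding $x$ or $y$, or from the start if there is none. This segment must make both $d_u$ and $d_v$ true, so it contains some $u_i$ and some $v_{i'}$.

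The models agree on $u_i$ only when $f$ is false, and on $v_{i'}$ only when $f$ is true. In those cases $f$ does not change. So $f$ is constant along the segment and must take both values there, a contradiction. □

**Theorem 6.2.** *Consider a monitor with spacing 7 and a propositional domain with at least seven actions and five fluents. Let $n\ge8$, $\epsilon\le1/4$ and $\delta<1/2$. If a learner $(\epsilon,\delta)$-succeeds with $m$ logs on tie-free executions, then for all $4\le t\le H-4$ and $\lambda\in\{-1,0,1\}$,*

$$m\,\rho_{t,\lambda}\ge\frac1{4\epsilon}\ln\frac1{2\delta}.$$

*Proof.* Take the two worlds of Lemma 6.1 for $\lambda$, and make any spare actions inapplicable. Shift the executions in time so that $t^*$ falls at tick $t$. In each world, draw $\Pi$ with probability $2\epsilon$. Otherwise draw the same initial state with an empty goal and an empty execution.

Given $\Pi$, the states and counts are random only on an interval of at most seven consecutive ticks. Outside it, they agree between the worlds. By the spacing, this interval contains at most one snapshot and one count. Property (3) shows that, for a fixed schedule, the log has the same distribution in both worlds unless $t\in S$ and $t+\lambda\in C$.

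We can therefore couple the two samples so that they coincide with probability at least $(1-2\epsilon\rho_{t,\lambda})^m$. Use the same random choices for the learner in both worlds. Success requires a plan for $\Pi$, so by property (4) a common output fails in at least one world. Hence

$$2\delta\ge(1-2\epsilon\rho_{t,\lambda})^m\ge e^{-4\epsilon\rho_{t,\lambda}m}.\qquad\square$$

For aligned monitors, the impossibility does not depend on representing the learned knowledge as an action model.

**Corollary 6.3.** *Let $n,H\ge5$. For every aligned monitor with spacing 4, there are two tie-free worlds with a common problem, identically distributed logs, and no common plan. In one of them, any algorithm fails to return a valid plan with probability at least $1/2$, whatever the number of logs.*

*Proof.* Use the worlds for lag $+1$. Ticks $1,\dots,4$ contain at most one reading, and its snapshot and count are taken at the same tick. So $s_3$ and $c_4$ are never observed together, and the logs have the same distribution. We showed above that the two sets of valid plans are disjoint. □

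### 6.2 The Characterization

**Theorem 6.4.** *Consider tie-free executions and a periodic monitor with period $w\ge7$ and any joint distribution of phases $(\phi,\psi)$. Let $H\ge w+7$ and $n\ge8$. The following are equivalent.*

1. *For every MA-PDDL domain and all $\epsilon,\delta\in(0,1)$, some learner $(\epsilon,\delta)$-succeeds with finitely many logs.*
2. *For every residue $t$ modulo $w$ and every $\lambda\in\{-1,0,1\}$, we have $\Pr[\phi\equiv t,\ \psi\equiv t+\lambda]>0$.*

*When these hold, Lag-SAM succeeds with a number of logs polynomial in $P,n,H,1/\rho,1/\epsilon$ and $\log(1/\delta)$, and runs in polynomial time.*

*Moreover, fix $H$, $n$ and a propositional domain with at least seven actions and five fluents. For $\epsilon,\delta\le1/4$, the optimal number of logs is*

$$\Theta\Big(\frac{\log(1/\delta)}{\rho\,\epsilon}\Big),$$

*with constants independent of the monitor.*

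*Proof.* For $0\le t\le H$, the probability $\rho_{t,\lambda}$ depends only on $\lambda$ and the residue of $t$. Condition (2) therefore says that $\rho>0$. Theorems 5.4–5.6 then give (1) and the upper bounds, using $L\le P$ and $K\le H+1$.

The interval $[4,H-4]$ contains every residue, so the minimum defining $\rho$ is attained there. Theorem 6.2 gives the matching lower bound, and rules out (1) when $\rho=0$. □

### 6.3 Safety with Certainty Is Impossible

RP-SAM is always safe, whereas Lag-SAM is safe with high probability. This difference cannot be avoided.

**Theorem 6.5.** *Let $n,H\ge5$. For every monitor with spacing 3, there is a tie-free world with a single problem for which an always safe learner returns a model admitting a plan with probability zero, whatever the number of logs.*

*Proof.* The initial state is $\{f\}$, and the goal is $d\wedge f$. The action $z$ deletes $f$ and adds $d$. The actions $u$ and $v$ both add $f$. In $M^1$, the only precondition is that $v$ requires $f$. In $M^2$, the only precondition is that $u$ requires $f$. A plan must contain $z$ and must restore $f$ after its last $z$. The action following that $z$ is $u$ in $M^1$ and $v$ in $M^2$, so the models have no common plan.

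World 1 always executes $uvzuv$. World 2 executes $uvzvu$ or $uuzvv$ with equal probability. All three executions have the same sequence of states. The counts of $uvzvu$ differ from those of world 1 only at tick 4. The counts of $uuzvv$ differ from them only at ticks 2 and 3. By the spacing, a schedule with $4\in C$ contains neither 2 nor 3 in $C$.

Hence every sample that has positive probability in world 1 also has positive probability in world 2. On such a sample, an always safe learner must return a model that is safe for both $M^1$ and $M^2$. That model admits no plan. □

## 7 Discussion: Beyond Tie-Free Executions

**Agents that are meant to act together.** Some restriction on ties is natural, because no schedule can separate actions that take effect at exactly the same instant. Small timing errors are enough to meet ours.

**Corollary 7.1.** *Suppose that each action has a nominal real time and suffers an independent delay whose density is at most $1/\sigma$. Suppose that the resulting times lie in $(0,T]$ and always order the actions into a valid plan, and that $\sigma$ and $T$ are known. For every reading period $\Delta$ with $\sigma\le\Delta\le T$, there is a staggered monitor with that period for which Lag-SAM $(\epsilon,\delta)$-succeeds. The number of logs is polynomial in $P,n,T/\sigma,1/\epsilon$ and $\log(1/\delta)$.*

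*Proof.* Set $w=\lceil6Pn^2\Delta/(\epsilon\sigma)\rceil$, and use ticks of length $g=\Delta/w$. Then $H=\lceil T/g\rceil$ satisfies $w\le H=O(Pn^2T/(\epsilon\sigma))$. Two given actions share a tick with probability at most $g/\sigma$. Thus $\beta=n^2g/\sigma\le\epsilon/(6P)$ is a valid tie bound. Apply Theorem 5.5 with $\epsilon/2$. □

The validity assumption holds, for example, when the nominal plan is a sequence of non-interfering joint actions and the delays do not make consecutive steps overlap. All $k$ agents may take part in every step. The monitor must place its readings precisely, but it still takes only one snapshot and one count per period $\Delta$.

**Distributed monitors.** Each term of $X_\lambda$ involves one action count and one fluent. Each count and each fluent may therefore be read on its own schedule. Weight each term by the probability that its two readings are available, let $\rho$ be the least such probability, and let $K$ bound the readings of any one fluent. Equation (1) still holds, and so do Theorems 5.3 and 5.5. Lag-SAM thus needs a common clock, but never needs a complete state.

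**Limitations.** Our guarantees require that the agents do not react to the monitor. The necessity of lags $0$ and $-1$ uses Definition 2.1, under which a model must predict each successor state. We have not shown that these two lags are necessary for a learner that only outputs whole plans. Our bounds for dependent actions are tight in $\rho$, $\epsilon$ and $\delta$ in the sense of Theorem 6.4, but we do not claim that their dependence on the domain size or execution length is optimal. We have not evaluated the algorithms experimentally.

## 8 Conclusion and Future Work

We studied safe learning of multi-agent action models when concurrency arises from aggregating actions over time. For independent, tie-free batches, a random phase replaces an exponential sample requirement with a linear one. For dependent batches, slow aligned monitors cannot support safe learning. Periodic monitors with period at least seven support it, over sufficiently long tie-free executions, exactly when they use the lags $-1$, $0$ and $+1$ at every phase. In that case, Lag-SAM learns a standard action model for each agent in polynomial time, and the model is safe with high probability.

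It remains open whether a polynomial-time learner can attain the $1/\epsilon$ rate of Theorem 5.6, and whether the dependence on the horizon is necessary. Another direction is to determine which lags are needed for conditional, stochastic and collaborative effects.
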